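# A two-thirds law for the eigenvalue ranges of random symmetric interval matrices

Claude

*Autonomous unpublished manuscript*

We determine, to leading order, the true range of the $k$th largest eigenvalue of a large symmetric interval matrix with a random centre, even when this range overlaps many others. The centre is an $n\times n$ Wigner matrix with subgaussian entries of unit variance. The radii are arbitrary, provided that they are independent of the centre and at most a constant times their mean $r$. If $r=o(\sqrt{\min(k,n+1-k)/n})$, then with high probability each endpoint is given by a scalar equation involving only $n$, $r$ and the eigenvalues of the centre. In the bulk of the spectrum, for $n^{-3/2+\xi}\le r=o(1)$ with $\xi>0$ fixed, the half-width of a range is asymptotic to an explicit multiple of $r^{2/3}\sqrt n$. In this regime an explicit vertex matrix comes arbitrarily close to each endpoint, and a polynomial-time enclosure, valid on every input, overestimates the width by a factor below $1.17$ for large $n$. The factor falls to $1+\epsilon$ when $r\le n^{-3/2+\alpha}$, for some $\alpha>0$ depending on $\epsilon$. In the same bulk regime, branch-and-bound based on Rohn's bound needs $\exp(\Omega(n^2\log n))$ boxes to reach any constant factor.

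**Keywords:** interval matrix; eigenvalue bounds; overlapping ranges; random matrix; branch-and-bound

**AMS Subject Classification:** 65G40; 15A18; 60B20

## 1. Introduction

When the entries of a symmetric matrix are known only up to tolerances, each eigenvalue sweeps out an interval. These ranges are needed in the analysis of uncertain structures and in global optimization, where they restrict the possible index of a Hessian over a box. Computing them is NP-hard in the worst case [12].

Exact descriptions exist in special situations. Hertz [10] found the two outermost endpoints by an exponential enumeration. Deif [6] obtained all endpoints when the eigenvectors keep their sign patterns, and Hladík [13] studied tridiagonal matrices. Hladík, Daney and Tsigaridas [15] characterized some of the boundary points and gave inner approximations. The standard enclosure of an individual eigenvalue is Rohn's interval form of Weyl's inequality (see [14]).

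The difficult case is that of overlapping ranges. Nerantzis and Adjiman [18] designed a branch-and-bound method for it, which converges for every eigenvalue but has an iteration bound exponential in $n^2$. They tested it on random matrices of order up to ten and found it to behave better than that bound suggests. Their experiments raise two questions. How wide are the true ranges of a typical interval matrix? Can they be found without an exponential search?

We answer both questions asymptotically for a Wigner centre and small radii, none much larger than their mean. This covers the dense ensemble of [18] when its radius parameter is small. One formula describes isolated ranges, heavily overlapping ranges and the transition between them. It depends neither on the distribution of the entries nor on how the radii are arranged. Once the ranges in the bulk overlap heavily, their width grows as the two-thirds power of the mean radius, so every bound that is linear in the radii has the wrong order. We know of no earlier determination of overlapping ranges for such an ensemble.

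The idea is that a box of perturbations, compressed to a narrow spectral subspace of the centre, is nearly the ball of an orthogonally invariant norm. For such norms the cost of changing the inertia of a matrix is known from Higham and Cheng [11]. To use this we must show that *every* vector in the subspace has nearly Gaussian entries. For a uniformly random subspace this is classical [9]. Backhausz and Szegedy [1] proved a result of this kind for random regular graphs, and the normality of individual Wigner eigenvectors is also known [4]. We prove the uniform statement needed here by combining the minor argument of Erdős, Schlein and Yau [7] with Lindeberg replacement in a smoothed minimum, as used in [5,19].

Section 2 fixes the notation and the model. Section 3 states the range formula and an algorithm attaining it. Section 4 proves deterministic outer and inner bounds, and Section 5 verifies their hypotheses for a random centre. Section 6 derives the power laws and the enclosures, and Section 7 concludes.

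## 2. Preliminaries

We write $[M]=C+[E]$, where $C$ is symmetric and $[E]$ is the set of symmetric matrices with $|E_{ij}|\le\Delta_{ij}$. The radius matrix $\Delta\ne0$ is symmetric. The eigenvalues of $C$ are $\lambda_1\ge\dots\ge\lambda_n$, with orthonormal eigenvectors $v_j$. The range of $\lambda_k(M)$ over $M\in[M]$ is $[\underline\lambda_k,\overline\lambda_k]$.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. For symmetric $W$, put
$$r=\frac1{n^2}\sum_{i,j}\Delta_{ij},\qquad F=\|\Delta\|_F\ge nr,\qquad \|W\|_\Delta=\sum_{i,j}\Delta_{ij}|W_{ij}|=\max_{E\in[E]}\langle E,W\rangle .$$
The *spectral subspace* of an interval is the span of the eigenvectors whose eigenvalues lie in it. For a subspace $V$, $\mathcal S(V)$ is the space of symmetric matrices with range in $V$. The letter $g$ denotes a standard Gaussian variable or vector, and $\kappa=\mathbb E|g|=\sqrt{2/\pi}$.

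**DEFINITION 1** (Gaussian norm) *For vectors $w$ and $d$, let*
$$N(w)=\kappa\,\mathbb E\Big(\sum_jw_j^2g_j^2\Big)^{1/2},\qquad N^*(d)=\max\{w^Td:N(w)\le1\}.$$
*For a symmetric matrix, $N$ and $N^*$ are evaluated on its eigenvalues.*

Both norms are nondecreasing in the absolute value of each coordinate. We have $N(W)=\kappa\,\mathbb E\|Wg\|$, and von Neumann's trace inequality gives $\langle X,W\rangle\le N^*(X)N(W)$.

**LEMMA 2.1** *The following inequalities hold:*
$$\kappa^2\|w\|\le N(w)\le\kappa\|w\|,\qquad N(w)\ge\kappa(\|w\|-\|w\|_\infty),\tag{1}$$
$$\kappa^{-1}\|d\|\le N^*(d)\le\kappa^{-2}\|d\|,\qquad N^*(d)\le\kappa^{-1}\|d\|+\pi\sqrt{\|d\|\,\|d\|_\infty}.\tag{2}$$

*Proof* Take $\|w\|=1$ and $Y=\sum w_j^2g_j^2$. Concavity gives $\sum w_j^2\,\mathbb E|g_j|\le\mathbb E\sqrt Y\le1$. From $\sqrt Y\ge(3Y-Y^2)/2$ we get $\mathbb E\sqrt Y\ge1-\sum w_j^4\ge1-\|w\|_\infty$. This proves (1), and duality gives the first part of (2).

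Let $w'$ be $w$ with the entries larger than $s$ in modulus set to zero. The removed entries have total modulus at most $1/s$, and (1) gives $\|w'\|\le N(w)/\kappa+s$. Hence
$$w^Td\le\|d\|\,(N(w)/\kappa+s)+\|d\|_\infty/s.$$
Choose $s^2=\|d\|_\infty/\|d\|$ and divide by $N(w)\ge2/\pi$. ■

**DEFINITION 2** (random model) *Fix $K\ge1$. The entries $c_{ij}$, $i\le j$, of $C$ are independent and centred, with $\mathbb E\exp(c_{ij}^2/K^2)\le2$. Off-diagonal entries have variance $1$. Diagonal entries all have variance $1$ or all have variance $2$. The radii are deterministic and satisfy $\Delta_{ij}\le Kr$.*

In this model $F\le Knr$. Random radii independent of $C$ are handled by conditioning. In the dense ensemble of [18], the entries of the centre are uniform on $[-20,20]$ and the radii are uniform on $[0,R]$. After division by $20/\sqrt3$ it fits the model with $K=3$, outside an event of exponentially small probability.

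An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-p})$ for every fixed $p$. We take $n$ large. Implicit constants, and small positive constants $c$, may depend on $K$ and on other fixed parameters.

Let $H=C/\sqrt n$ and $\varrho(x)=\frac1{2\pi}\sqrt{(4-x^2)_+}$. We use three consequences of the local semicircle law [8]. For each fixed $\gamma>0$, w.o.p.:

- **(W1)** every interval $I$ contains $n\int_I\varrho+O(n^\gamma)$ eigenvalues of $H$;
- **(W2)** $\|H\|\le2+n^{-2/3+\gamma}$;
- **(W3)** $\|v_j\|_\infty\le n^{-1/2+\gamma}$ for every $j$.

Thus an interval of length $s\in[n^{-1/10},1]$ contains $O(sn)$ eigenvalues of $H$. It contains at least $cs^{3/2}n$ if it lies in $[-2,2]$ or between the two extreme eigenvalues.

We also use two concentration inequalities [20]. By the Hanson–Wright inequality, if $X$ has independent, centred, uniformly subgaussian coordinates of variance one and $Q$ is an orthogonal projector of rank $b$, then $\mathbb P(\|QX\|^2\le b/2)\le2e^{-cb}$. By Lévy's inequality, a 1-Lipschitz function on the unit sphere of $\mathbb R^b$ deviates from its mean by more than $s$ with probability at most $2e^{-cs^2b}$.

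As in [18], arithmetic is exact. *Polynomial time* means polynomially many arithmetic operations, symmetric eigendecompositions and linear programs of polynomial size. Since $N(w)=\mathbb E|\sum w_jg_jg_j'|$ for independent $g,g'$, characteristic functions give
$$N(w)=\frac2\pi\int_0^\infty\Big(1-\prod_j(1+s^2w_j^2)^{-1/2}\Big)\frac{ds}{s^2}.$$
Quadrature and the ellipsoid method therefore enclose $N$ and $N^*$ to relative accuracy $n^{-2}$ in polynomial time. We round in the safe direction and absorb this error below.

## 3. The range formula

To raise the $k$th eigenvalue by $\delta$, one must also raise every eigenvalue above it that would otherwise be overtaken. The required displacements form the vector
$$d(\delta)=\big((\lambda_k+\delta-\lambda_j)_+\big)_{j\le k}.$$
For $s\ge0$, define $\delta_k^+(s)\ge0$ and $h_k(s)\ge0$ by
$$N^*\big(d(\delta_k^+(s))\big)=s,\qquad \|d(h_k(s))\|=s.\tag{3}$$
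Define $\delta_k^-$ like $\delta_k^+$, using the vector $((\lambda_j-\lambda_k+\delta)_+)_{j\ge k}$. The norms in (3) are convex, strictly increasing functions of $\delta$ that vanish at zero. The roots are therefore unique, and
$$\min(1,t)\,\delta_k^\pm(s)\le\delta_k^\pm(ts)\le\max(1,t)\,\delta_k^\pm(s)\qquad(t\ge0).\tag{4}$$

**THEOREM 3.1** *In the model of Definition 2, put $\hat k=\min(k,n+1-k)$ and $\theta_k=r\sqrt{n/\hat k}$. There is $c_0=c_0(K)>0$ such that, w.o.p., for all $k$ with $\theta_k\le c_0$,*
$$\frac{\overline\lambda_k-\lambda_k}{\delta_k^+(nr)}=1+O\big(\theta_k^{1/50}+n^{-1/500}\big),\qquad \frac{\lambda_k-\underline\lambda_k}{\delta_k^-(nr)}=1+O\big(\theta_k^{1/50}+n^{-1/500}\big).\tag{5}$$
*Matrices in $[M]$ attaining these displacements to the same relative accuracy are found in polynomial time by Algorithm 1, applied to $[M]$ and $-[M]$.*

In the bulk of the spectrum the hypothesis only asks that $r$ be small. Some restriction near the edges is necessary. For $k=1$, equal radii and $r\sqrt n\to\infty$, we have $\overline\lambda_1-\lambda_1\sim nr$, whereas $\delta_1^+(nr)=2nr/\pi$.

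Replacing $C$ by $-C$ exchanges the two kinds of endpoint, so we treat upper endpoints from now on. The parameters of the algorithm are chosen in Section 5.2.

> **Algorithm 1** Inner bound by successive correction
>
> (1) Inputs: $[M]$, $k$, and parameters $\beta$, $L$, $\delta$.
>
> (2) Let $V$ be the spectral subspace of $C$ for $[\lambda_k-2L,\lambda_k+2L]$, with orthogonal projector $P$.
>
> (3) Set $t=\lambda_k+\delta$, $\tau=\beta L$, $\ell=2\lfloor F^2/\tau^2\rfloor$ and $D=\sum_{j\le k+\ell}(t-\lambda_j)_+v_jv_j^T$.
>
> (4) Define $\Gamma(E)=\frac2LP\min(E^2,\tau^2)P$, the minimum being applied to the eigenvalues. Set $E=0$.
>
> (5) Repeat $\lceil2\log_2n\rceil$ times: minimize $s$ over symmetric $Y$ subject to $|Y_{ij}|\le s\Delta_{ij}$ and $P(E+Y)P=D+\Gamma(E)$, then replace $E$ by $E+Y$.
>
> (6) Return $C+E$ if every step succeeded and $E\in[E]$. Otherwise return $C$.

## 4. General bounding approach

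The results of this section hold for every symmetric interval matrix. We take $0<\beta\le1/5$, and $V$, $P$, $\tau$, $\ell$ as in Algorithm 1. The first assertion below also follows from the Hoffman–Wielandt inequality [16].

**LEMMA 4.1** (outer bound) *We always have $\overline\lambda_k\le\lambda_k+h_k(F)$. Suppose further that $h_k(F)\le\beta^3L$ and that $\|W\|_\Delta\le\sigma_+\nu(W)$ on $\mathcal S(V)$, where $\nu$ is either $N$ or the Euclidean norm of the eigenvalues. Then, with $\nu^*$ the dual norm,*
$$\nu^*\big(d(\overline\lambda_k-\lambda_k)\big)\le\sigma_++5\beta F.$$

*Proof* Let $t=\overline\lambda_k=\lambda_k(C+E)$ with $E\in[E]$. We may assume $t>\lambda_k$. Let $d_1\le\dots\le d_b$ be the positive entries of $d=d(t-\lambda_k)$.

The eigenvectors of $C$ with eigenvalue below $t$ span a space of dimension $n-k+b$. It meets the span of the top $k$ eigenvectors of $C+E$ in dimension at least $b$. In a $b$-dimensional subspace of the intersection, choose an orthonormal basis $u_1,\dots,u_b$ diagonalizing the form $tI-C$, with values $\mu_1\le\dots\le\mu_b$. Cauchy interlacing and the choice of the subspace give
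$$d_i\le\mu_i\le u_i^TEu_i .$$
Hence $\|d\|\le\|\mu\|\le\|E\|_F\le F$, which is the first assertion.

Put $h=h_k(F)$, and call $i$ *good* if $\mu_i\le h/\beta$. Every other index has $d_i\le h\le\beta\mu_i$, so the corresponding part of $d$ has norm at most $\beta F$. The eigenvectors outside $V$ that occur in $u_i$ have eigenvalues below $t-L$. For good $i$ this gives
$$\|(I-P)u_i\|^2\le\mu_i/L\le\beta^2 .$$

Given $w\ge0$, set $W=\sum_{i\text{ good}}w_iu_iu_i^T$. Then $\|(I-P)W\|_F\le\beta\|w\|$, so $\|W-PWP\|_F\le2\beta\|w\|$. Therefore
$$w^Td\le\beta F\|w\|+\langle E,W\rangle\le3\beta F\|w\|+\|PWP\|_\Delta\le3\beta F\|w\|+\sigma_+\nu(w).$$
The last step holds because compression does not increase singular values. Finally, $\|w\|\le\frac\pi2\nu(w)$. ■

For the inner bound, prescribing $PEP$ is not enough, because $E$ also couples $V$ to the rest of the spectrum. The term $\Gamma(E)$ compensates for moderate coupling. The $\ell$ spare dimensions allow us to discard the directions in which the coupling is large.

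**LEMMA 4.2** (inner bound) *Suppose that $\|W\|_\Delta\ge\sigma_-N(W)$ on $\mathcal S(V)$, and that*
$$k+\ell\le n,\qquad\lambda_k-\lambda_{k+\ell}\le\beta^3L,\qquad 0\le\delta\le\beta^3L,\qquad N^*(d(\delta))\le\sigma_--13\beta F .$$
*Then $\overline\lambda_k\ge\lambda_k+\delta$, and Algorithm 1 returns $M\in[M]$ with $\lambda_k(M)\ge\lambda_k+\delta-2F/n^2$.*

*Proof* The compact convex set $P[E]P\subset\mathcal S(V)$ has support function $\|W\|_\Delta$. By separation, each $X\in\mathcal S(V)$ can be written as
$$X=PYP\quad\text{with}\quad Y\in\frac{N^*(X)}{\sigma_-}[E].\tag{6}$$
The matrix $D$ belongs to $\mathcal S(V)$. Its $\ell$ additional eigenvalues are at most $2\beta^3L$, so
$$N^*(D)\le N^*(d(\delta))+\pi\sqrt\ell\,\beta^3L\le\sigma_--12\beta F .$$

Applying a scalar function to symmetric matrices preserves its Lipschitz constant in the Frobenius norm, as one sees by expanding in the two eigenbases. Thus $\Gamma$ is $4\beta$-Lipschitz, and $\Gamma(0)=0$.

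Continue step (5) indefinitely, with iterates $E_0=0,E_1,\dots$ and optimal values $s_1,s_2,\dots$. The first increment has compression $D$, and increment $i+1$ has compression $\Gamma(E_i)-\Gamma(E_{i-1})$. Put $\omega=2\pi\beta F/\sigma_-<1/2$. Then (2) and (6) give
$$s_1\le1-\omega,\qquad s_{i+1}\le\omega s_i .$$
So $\sum s_i\le1$, and all iterates lie in $[E]$. They converge to a matrix $E$ with $PEP=D+\Gamma(E)$, and $\|E-E_i\|_F\le2^{1-i}F$.

Let $U$ be spanned by the eigenvectors of $E$ whose eigenvalues exceed $\tau$ in modulus. Then $\dim U\le\ell/2$. Split the span of $v_1,\dots,v_{k+\ell}$ as $S_1\oplus S_2$, where $S_1\subset V$ and $S_2\perp V$. As quadratic forms, $C-tI\succeq-D$ on $S_1$ and $C-tI\succeq LI$ on $S_2$. For $x\in S_1\cap U^\perp$ and $y\in S_2\cap U^\perp$ we have $x^T\Gamma(E)x=2\|Ex\|^2/L$, and hence
$$(x+y)^T(C+E-tI)(x+y)\ge\frac2L\|Ex\|^2-2\|Ex\|\,\|y\|+(L-\tau)\|y\|^2\ge0 .$$
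These vectors $x+y$ form a space of dimension at least $k$, so $\lambda_k(C+E)\ge t$. Weyl's inequality gives the claim for the finite iteration. ■

The hypotheses on matrices in these two lemmas follow from hypotheses on vectors. Write $\bar a$ for the mean entry of a vector $a$. Let $r_i$ be the mean of row $i$ of $\Delta$, and let $\mathcal A$ consist of the rows of $\Delta$ and the vector $(r_1,\dots,r_n)$.

**LEMMA 4.3** *Let $V$ be any subspace and let $e\ge0$. If*
$$\sum_ja_j|x_j|\le(\kappa\bar a+e)\sqrt n\,\|x\|\qquad(a\in\mathcal A,\ x\in V),\tag{7}$$
*then $\|W\|_\Delta\le n(r+\pi e)N(W)$ on $\mathcal S(V)$. The same holds with both inequalities reversed and $e$ replaced by $-e$.*

*Proof* Each row $W_i$ of $W$ lies in $V$, so
$$\|W\|_\Delta\le\kappa\sqrt n\sum_ir_i\|W_i\|+en\|W\|_F .$$
The vector $Wg$ also lies in $V$, so
$$\kappa\sum_ir_i\|W_i\|=\mathbb E\sum_ir_i|(Wg)_i|\le r\sqrt n\,N(W)+e\sqrt n\,\|W\|_F .$$
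Combine these and use $2\|W\|_F\le\pi N(W)$. The lower bound is proved in the same way. ■

## 5. Spectral subspaces of a random centre

### 5.1 *Every vector is nearly Gaussian*

**THEOREM 5.1** *Let $C$ be as in Definition 2. There is $\beta_0=\beta_0(K)>0$ with the following property. Fix $\beta\in[n^{-1/500},\beta_0]$, a vector $a\in[0,1]^n$ and a 1-Lipschitz function $\phi$. Then w.o.p., uniformly in these choices,*
$$\Psi(x):=\frac1n\sum_ja_j\big(\phi(x_j)-\mathbb E\phi(g)\big)\quad\text{satisfies}\quad|\Psi(x)|\le\beta$$
*for every $x$ with $\|x\|^2=n$ that lies in the spectral subspace of $H$ for some interval of length at most $\beta^{24}$.*

*Proof* Put $\eta=\beta^{24}$ and $\|x\|_n=\|x\|/\sqrt n$. The function $\Psi$ is 1-Lipschitz for $\|\cdot\|_n$. By (W2), each $x$ in the statement satisfies
$$\|x\|_n=1,\qquad\|(H-\zeta)x\|_n\le3\eta\qquad\text{for some }\zeta\in\eta\mathbb Z\cap[-2,2].\tag{8}$$
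Call an index set *small* if it has at most $\eta^2n$ elements. There are $\exp(O(n\eta^2\log\eta^{-1}))$ small sets.

*Step 1: small sets carry little mass.* Fix a small set $S$ and a grid point $\zeta$. Let $H'$ be the principal submatrix on $S^c$, let $Q$ be its spectral projector for $[\zeta-\eta,\zeta+\eta]$, and let $J=H_{S^c,S}$. By (W1) and interlacing, $\operatorname{rank}Q\ge c\eta^{3/2}n$ for all $S$ and $\zeta$ at once.

The matrix $J$ is independent of $H'$. Condition on an $H'$ for which the rank bound holds. For a fixed unit vector $u$, the Hanson–Wright inequality applied to $\sqrt nJu$ gives $\|QJu\|\ge c\eta^{3/4}$, except with probability $2\exp(-c\eta^{3/2}n)$. This survives a union bound over $S$, over $\zeta$, and over an $\eta$-net of at most $(3/\eta)^{|S|}$ unit vectors. Since $\|J\|\le3$ by (W2), w.o.p.
$$\|QJu\|\ge c\eta^{3/4}\|u\|\qquad\text{for all }S,\ \zeta,\ u .$$
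Restrict the residual in (8) to $S^c$ and apply $Q$. This gives $\|QJx_S\|_n\le4\eta$, and so
$$\|x_S\|_n=O(\eta^{1/4})=O(\beta^6)\qquad\text{for every small }S.\tag{9}$$

*Step 2: a finite problem.* Let $\mathcal X$ be the deterministic set of pairs $(y,\zeta)$ with $\zeta$ a grid point and
$$y\in(\eta\mathbb Z)^n,\qquad\|y\|_\infty\le1/\eta,\qquad\big|\|y\|_n-1\big|\le\beta^2,\qquad|\Psi(y)|\ge\beta/2 .$$
Define
$$\psi(u)=\frac{u^2}{1+\eta^2u^2},\qquad\mathcal R(y,\zeta)=\frac1n\sum_i\psi\big(((H-\zeta)y)_i\big).$$
Suppose that $x$ satisfies (8) and $|\Psi(x)|>\beta$. The entries of $x$ larger than $1/\eta$ in modulus occupy a small set. Replace them by zero, and round the others towards zero in $\eta\mathbb Z$. By (9), the resulting vector $y$ has $\|x-y\|_n=O(\beta^6)$. Thus $(y,\zeta)\in\mathcal X$ and $\mathcal R(y,\zeta)=O(\beta^{12})$. It therefore suffices to prove, when $\mathcal X$ is not empty, that w.o.p.
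$$\min_{\mathcal X}\mathcal R\ge\beta^{10}/2.\tag{10}$$

*Step 3: a Gaussian centre.* Let $C$ belong to the Gaussian orthogonal ensemble (GOE). We show that $\min_{\mathcal X}\mathcal R>\beta^{10}$ w.o.p.

For a small set $S$ and a grid point $\zeta$, let $Y\subset\mathbb R^{S^c}$ be the spectral subspace of $H'$ for $[\zeta-\beta^3,\zeta+\beta^3]$. By (W1) and interlacing, all these spaces have dimension $O(\beta^3n)$. Given the eigenvalues of $H'$, the space $Y$ is uniformly distributed in $\mathbb R^{S^c}$.

A uniform vector on the sphere $\|\cdot\|_n=1$ of $\mathbb R^{S^c}$ can be written as $y'=g_{S^c}/\|g_{S^c}\|_n$. Since $\mathbb E\Psi(g)=0$,
$$|\mathbb E\Psi(y')|\le\mathbb E\|y'-g\|_n=O(\eta+n^{-1/2}).$$
By Lévy's inequality, $|\Psi(y')|\le\beta/8$ except with probability $2e^{-c\beta^2n}$. The unit sphere of $Y$ has a $(\beta/8)$-net of size $\exp(O(n\beta^3\log\beta^{-1}))$, which we take to be a uniformly rotated fixed net. A union bound shows that, w.o.p., $|\Psi|\le\beta/4$ on the unit spheres of all the spaces $Y$.

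Now suppose $\mathcal R(y,\zeta)\le\beta^{10}$ for a pair in $\mathcal X$. Put $z=(H-\zeta)y$ and $S=\{i:|z_i|>1/\eta\}$. Then $|S|\le2\beta^{10}\eta^2n$, so $S$ is small, and
$$\|y_S\|_n^2\le2\beta^{10},\qquad\|z_{S^c}\|_n^2\le2\beta^{10}.$$
It follows that $\|(H'-\zeta)y_{S^c}\|_n=O(\beta^5)$. Hence $y$ is within $O(\beta^2)$ of the unit sphere of $Y$, and $|\Psi(y)|\le\beta/4+O(\beta^2)<\beta/2$. This is a contradiction.

*Step 4: a general centre.* Consider the smoothed minimum
$$Z(C)=-\frac\eta n\log\sum_{\mathcal X}\exp(-n\mathcal R/\eta).$$
Since $\log|\mathcal X|=O(n\log\eta^{-1})$,
$$\min\mathcal R-O(\eta\log\eta^{-1})\le Z\le\min\mathcal R .$$
Let $\partial$ denote differentiation in one variable $c_{ij}=c_{ji}$. This variable affects at most two coordinates of $(H-\zeta)y$, each at a rate at most $\eta^{-1}n^{-1/2}$. Also $|\psi'|\le\eta^{-1}$, and $\psi''$ and $\psi'''$ are $O(1)$. For $s=1,2,3$ we get $\partial^s(n\mathcal R/\eta)=O((\eta^{-3}n^{-1/2})^s)$, and therefore
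$$\partial^sZ=O\big(\eta^{1-3s}n^{-1-s/2}\big)\quad\text{for all }C.\tag{11}$$

Replace the entries of $C$ one at a time by GOE entries and apply Taylor's formula. Two moments agree off the diagonal and one agrees on it. The total change in $\mathbb EZ$ is
$$O(\eta^{-8}n^{-1/2}+\eta^{-5}n^{-1})=O(\eta),$$
because $\eta\ge n^{-0.048}$. Step 3 and $\mathcal R\ge0$ now give $\mathbb EZ\ge\frac34\beta^{10}$.

Finally, expose the entries one at a time. By (11), the martingale differences of $Z$ are conditionally subgaussian with constant $O(\eta^{-2}n^{-3/2})$. Hence $\mathbb P(|Z-\mathbb EZ|>\eta)\le2\exp(-c\eta^6n)$, and (10) follows. ■

**COROLLARY 5.2** *In the model of Definition 2, the following holds w.o.p. For every power of two $\beta\in[n^{-1/500},\beta_0]$ and every spectral subspace $V$ of $C$ for an interval of length at most $\beta^{24}\sqrt n$,*
$$\big|\,\|W\|_\Delta-nrN(W)\big|\le\pi K\beta\,nrN(W)\qquad(W\in\mathcal S(V)).$$

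*Proof* Apply Theorem 5.1 with $\phi(u)=|u|$ to the $n+1$ vectors $a/(Kr)$, $a\in\mathcal A$. Then use Lemma 4.3 with $e=K\beta r$. ■

### 5.2 *Proof of Theorem 3.1*

Let $\beta$ be the least power of two that is at least $\max(\theta_k^{1/50},n^{-1/500})$. It is as small as we need if $c_0$ is small and $n$ is large. Set
$$L=\tfrac14\beta^{24}\sqrt n,\qquad\delta=\delta_k^+\big((1-17K\beta)nr\big).$$
Corollary 5.2 supplies the norm hypotheses of Lemmas 4.1 and 4.2, with $\sigma_\pm=(1\pm\pi K\beta)nr$. We check the other hypotheses, using
$$F\le Knr\le K\beta^{50}\sqrt{n\hat k}.$$

Either $\lambda_1\le\lambda_k+\beta^3L/2$, or (W1) puts at least $c\beta^{41}n$ eigenvalues in $(\lambda_k,\lambda_k+\beta^3L/2]$. In both cases at least $c\beta^{41}k$ entries of $d(\beta^3L)$ are at least $\beta^3L/2$. Thus $\|d(\beta^3L)\|\ge c\beta^{48}\sqrt{nk}\ge F$, and
$$\delta\le\delta_k^+(nr)\le h_k(F)\le\beta^3L .$$

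Next, $\ell\le32K^2\beta^{50}\hat k<\hat k$, so $k+\ell\le n$. If $\lambda_k-\lambda_{k+\ell}$ exceeded $\beta^3L$, then at least $c\beta^{41}n>\ell$ eigenvalues would lie strictly between these two, which is impossible. Lastly, $(1-17K\beta)nr\le\sigma_--13\beta F$.

Both lemmas therefore apply, and give
$$\delta_k^+\big((1-17K\beta)nr\big)\le\overline\lambda_k-\lambda_k\le\delta_k^+\big((1+9K\beta)nr\big).$$
Together with (4), this proves (5). By (2), $\delta_k^+(nr)\ge\frac2\pi r\sqrt n$. The error $2F/n^2$ of Algorithm 1 is therefore a relative error of $O(n^{-3/2})$. ■

## 6. Results

Throughout this section, probabilities refer to Definition 2. Fix $\xi>0$. The *overlapping regime* is
$$\xi n\le k\le(1-\xi)n,\qquad n^{-3/2+\xi}\le r\le c,$$
where $c=c(K,\xi)$ is small. Define $x_k$ by $\int_{x_k}^2\varrho=k/n$, and put
$$\delta_*=\left(\frac{12\,r^2}{\sqrt{4-x_k^2}}\right)^{1/3}\sqrt n,\qquad m=r^{2/3}n .$$
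Then $n^2r^2\asymp m\delta_*^2$.

### 6.1 *The power laws*

**THEOREM 6.1** *The following statements hold w.o.p.*

*(a) In the overlapping regime, both $\overline\lambda_k-\lambda_k$ and $\lambda_k-\underline\lambda_k$ equal*
$$\big(1+O(r^{1/50}+n^{-c})\big)\,\delta_* .$$

*(b) If $\theta_k\to0$, and either $k=1$ or $\lambda_{k-1}-\lambda_k\ge2nr/\pi$, then $\overline\lambda_k-\lambda_k\sim2nr/\pi$.*

*(c) If $n^{-7/6+\xi}\le r=o(n^{-1/2})$, then $\lambda_1-\underline\lambda_1\sim(105r^2/8)^{2/7}\sqrt n$.*

*Proof* (a) Near $\lambda_k$ the matrix $C$ has $\varrho(x_k)\sqrt n$ eigenvalues per unit length. For $\delta\asymp\delta_*$, summation by parts in (W1) gives
$$\|d(\delta)\|^2=\tfrac13\varrho(x_k)\sqrt n\,\delta^3\big(1+O(r^{2/3}+n^{-c})\big).\tag{12}$$
At $\delta=\delta_*$ the main term is $\kappa^2n^2r^2$. Moreover $\|d\|_\infty/\|d\|=O(m^{-1/2})$. By (2), $N^*(d(\delta_*))=nr(1+O(r^{2/3}+n^{-c}))$. Apply (4) and (5).

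(b) The vector $d(2nr/\pi)$ has a single nonzero entry, so its $N^*$-norm is $nr$.

(c) By symmetry we may treat $\overline\lambda_n-\lambda_n$. Near the edge $\varrho(-2+s)\sim\sqrt s/\pi$. For $u=(105r^2/8)^{2/7}$, (W1) and (W2) give
$$\|d(u\sqrt n)\|^2\sim\frac{n^2}\pi\int_0^u(u-s)^2\sqrt s\,ds=\frac{16}{105\pi}n^2u^{7/2}=\kappa^2n^2r^2 .$$
Again $\|d\|_\infty/\|d\|\to0$, and we conclude as in (a). ■

In case (a), each range contains of the order of $m$ eigenvalues of $C$, and so meets at least that many ranges. In the units of the dense ensemble of [18], the half-width is $\big(20\sqrt3\,R^2/\sqrt{4-x_k^2}\big)^{1/3}\sqrt n$ to leading order.

### 6.2 *A single vertex suffices*

The endpoints of intermediate eigenvalues need not be attained at vertices of $[M]$ [18]. In the overlapping regime, however, an explicit vertex is nearly optimal. It costs one eigendecomposition and one matrix product.

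**THEOREM 6.2** *Fix $0<\epsilon<1$, and let $r\to0$ in the overlapping regime. Put $t=\lambda_k+(1-\epsilon)\delta_*$ and*
$$W=\sum_{j:\ t-\delta_*\le\lambda_j\le t}(t-\lambda_j)v_jv_j^T,\qquad E_{ij}=\Delta_{ij}\operatorname{sign}(W_{ij}),$$
*where $\operatorname{sign}(0)=1$. Then w.o.p. $\lambda_k(C+E)\ge\lambda_k+(1-3\epsilon)\delta_*$.*

*Proof* Take $L=r^{-1/3}\delta_*=o(\sqrt n)$ and $\tau=r^{-1/9}\delta_*$, with $V$ and $P$ as in Algorithm 1. As in (12), $\|W\|_F\sim\kappa nr$. Put $X=PEP$. Corollary 5.2 and (1) give
$$\|X\|_F^2=\langle E,X\rangle\le(1+o(1))\,\kappa nr\|X\|_F,\qquad\langle X,W\rangle=\|W\|_\Delta\sim\kappa^2n^2r^2 .$$
Hence $\|X-W\|_F^2=o(m\delta_*^2)$.

Let $U$ be spanned by the eigenvectors of $E$ with eigenvalues above $\tau$ in modulus, together with those of $X-W$ with eigenvalues above $\epsilon\delta_*$ in modulus. Then $\dim U=o(m)$.

At least $k+c\epsilon m$ eigenvalues of $C$ are at least $t-\delta_*$. Split the span of their eigenvectors as $S_1\oplus S_2$, with $S_1\subset V$ and $S_2\perp V$. For $x\in S_1\cap U^\perp$ and $y\in S_2\cap U^\perp$,
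$$(x+y)^T(C+E-tI)(x+y)\ge-\epsilon\delta_*\|x\|^2-2\tau\|x\|\,\|y\|+(L-\tau)\|y\|^2\ge-2\epsilon\delta_*\|x\|^2,$$
since $\tau^2/L=o(\delta_*)$. These vectors form a space of dimension at least $k$. ■

### 6.3 *Valid enclosures*

Formula (5) holds with high probability, but an interval method must be correct on every input. The bound $\lambda_k+h_k(F)$ of Lemma 4.1 has this property and needs only the eigenvalues of $C$. For $r\to0$ in the overlapping regime, (12) gives
$$h_k(s)\sim\Big(\frac s{\kappa nr}\Big)^{2/3}\delta_*\qquad\text{when }s\asymp nr.\tag{13}$$
For uniformly distributed radii $F^2/(nr)^2\to4/3$, so this bound overestimates by the factor $(2\pi/3)^{1/3}<1.28$. The next theorem does better. Its second part uses moment tensors as certificates, an idea familiar from [3].

**THEOREM 6.3** *Fix $K$ and $\epsilon>0$. There are $\alpha>0$ and a deterministic polynomial-time procedure that returns numbers $u_k\ge\overline\lambda_k$ for every symmetric interval matrix. In the model of Definition 2, w.o.p., the ratio $(u_k-\lambda_k)/(\overline\lambda_k-\lambda_k)$ is at most*

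*(a) $(\pi/2)^{1/3}+\epsilon$ in the overlapping regime, if $r\to0$;*

*(b) $1+\epsilon$ for every $k$, if $r\le n^{-3/2+\alpha}$.*

*Proof* Fix a small $\beta=\beta(K,\epsilon)$, put $L=\beta^{-3}h_k(F)$, and let $V$ be as in Algorithm 1. We compute two valid bounds and return the smaller.

(a) Compute the largest eigenvalue $\mu$ of the quadratic form $\sum\Delta_{ij}W_{ij}^2$ on $\mathcal S(V)$. By Cauchy–Schwarz, $\|W\|_\Delta\le n\sqrt{r\mu}\,\|W\|_F$. Lemma 4.1 shows that
$$\lambda_k+h_k\big(n\sqrt{r\mu}+5\beta F\big)$$
is always an upper bound. By (13), it suffices to show that $\mu\le(1+o(1))r$.

Here $L=o(\sqrt n)$. Apply Theorem 5.1 to the weights $1-a_j/(Kr)$ and the function $\min(u^2,B^2)/(2B)$, with $B\to\infty$ slowly. Subtracting the resulting lower bound from $\sum x_j^2$ gives
$$\sum_ja_jx_j^2\le(\bar a+o(r))\|x\|^2\qquad(a\in\mathcal A,\ x\in V).$$
Use this first on the rows of $W$ and then on its columns:
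$$\sum_{i,j}\Delta_{ij}W_{ij}^2\le\sum_{i,j}(r_i+o(r))W_{ij}^2\le(r+o(r))\|W\|_F^2 .$$

(b) We first fix a polynomial $p(u)=\sum_{s\le q}p_su^s$ with $p(u)\ge|u|$ on $\mathbb R$ and $\mathbb Ep(g)\le\kappa+\beta$. Weighted polynomial approximation [17] gives a polynomial $p^\circ$ with $\big||u|-p^\circ(u)\big|\le\frac\beta5e^{u^2/4}$ on $\mathbb R$. The left side grows polynomially, and the Taylor polynomials of $e^{u^2/4}$ increase to it locally uniformly. One of them, say $p^\bullet$, therefore satisfies $\big||u|-p^\circ\big|\le\frac{2\beta}5p^\bullet$ everywhere. Since $\mathbb Ee^{g^2/4}=\sqrt2$, the polynomial $p=p^\circ+\frac{2\beta}5p^\bullet$ has both properties.

Let $b=\dim V$. Let $z_j\in\mathbb R^b$ be $\sqrt n$ times row $j$ of the matrix of eigenvectors spanning $V$. For $a\in\mathcal A$ and $1\le s\le q$, compute
$$T_s(a)=\frac1n\sum_ja_j\big(z_j^{\otimes s}-\mathbb E\,g^{\otimes s}\big),\qquad e=\max_{a\in\mathcal A}\Big(\beta\bar a+\sum_s|p_s|\,\|T_s(a)\|_F\Big).$$
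Each $x\in V$ with $\|x\|^2=n$ has entries $x_j=z_j^Ty$ for a unit vector $y$, and
$$\frac1n\sum_ja_j|x_j|\le\bar a\,\mathbb Ep(g)+\sum_sp_s\langle T_s(a),y^{\otimes s}\rangle\le\kappa\bar a+e .$$
So (7) holds. By Lemmas 4.1 and 4.3,
$$\lambda_k+\delta_k^+\big(n(r+\pi e)+5\beta F\big)$$
is always an upper bound.

Now take $\alpha=1/(1000q)$ and $r\le n^{-3/2+\alpha}$. Since $h_k(F)\le F$, we have $L/\sqrt n=O(n^{-1+\alpha})$. By (W1), $b=O(n^\alpha)$. By (W3), every $x$ as above has $\|x\|_\infty\le n^\alpha$.

Apply Theorem 5.1, with accuracy $n^{-1/500}$, to the function $u^s$ with its argument clipped to $[-n^\alpha,n^\alpha]$, divided by its Lipschitz constant. Clipping changes the Gaussian moment by less than any power of $n$. Hence
$$|\langle T_s(a),y^{\otimes s}\rangle|=O(rn^{\alpha s-1/500})\quad\text{for all unit }y.$$
By polarization, the same estimate holds for each of the $b^s$ entries of $T_s(a)$. Thus $\|T_s(a)\|_F=O(rn^{3\alpha s/2-1/500})=o(r)$, and $e\le(K\beta+o(1))r$. The claim follows from (4) and (5). ■

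### 6.4 *Comparison with existing methods*

Rohn's upper bound for a box with centre $C'$ and radius matrix $\Delta'$ is $\lambda_k(C')+\|\Delta'\|$. The method of [18] applies a relaxation of this bound to the boxes of a subdivision. Deif's formula [6], and the local search of [15] used in [18], examine matrices $C\pm\Sigma\Delta\Sigma$, where $\Sigma$ is a diagonal matrix of signs.

**PROPOSITION 6.4** *Let $r\to0$ in the overlapping regime, and fix $A\ge1$. The following statements hold w.o.p.*

*(a) Rohn's bound overestimates $\overline\lambda_k-\lambda_k$ by a factor at least $c\sqrt m$.*

*(b) Every cover of $[M]$ by sub-boxes whose Rohn bounds are at most $\lambda_k+A\delta_*$ has at least $\exp(cn^2\log n)$ members. This remains true if the diagonal entries are first fixed within their intervals.*

*(c) If the radii are all equal, or independent and uniform on a common interval starting at zero, then $|\lambda_k(C\pm\Sigma\Delta\Sigma)-\lambda_k|=o(\delta_*)$ for all $\Sigma$.*

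*Proof* (a) We have $\|\Delta\|\ge nr\asymp\sqrt m\,\delta_*$.

(b) The centre of a sub-box belongs to $[M]$, so $\lambda_k(C')\ge\lambda_k-2\delta_*$ by Theorem 6.1. Hence
$$\sum_{i,j}\Delta'_{ij}\le n\|\Delta'\|\le(A+2)n\delta_* .$$
The number $b$ of pairs $i<j$ with $\Delta_{ij}\ge r/2$ is at least $n^2/(5K)$. Project onto these coordinates. By the inequality of arithmetic and geometric means, a sub-box covers at most the fraction
$$\Big(\frac{5K(A+2)\delta_*}{nr}\Big)^b=\big(O(m^{-1/2})\big)^b$$
of the volume. Finally, $m\ge n^{2\xi/3}$.

(c) In both cases $\Delta$ is a rank-one matrix plus a matrix of norm $O(r\sqrt n)$. For uniform radii this follows from (W2), applied to the centred and rescaled radii. The same decomposition holds for $\Sigma\Delta\Sigma$. By interlacing and Weyl's inequality, the displacement is at most $\lambda_{k-1}-\lambda_{k+1}+O(r\sqrt n)$. This is $o(\delta_*)$ by (W1). ■

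## 7. Conclusions

For a Wigner centre and small radii bounded by a constant times their mean, the eigenvalue ranges are governed by the scalar equation $N^*(d(\delta))=nr$. It yields a linear law for isolated eigenvalues, a two-thirds law for overlapping ranges in the bulk, and a four-sevenths law for the inner endpoint of an extreme eigenvalue. In the overlapping regime, subdivision with Rohn's bound cannot reach the correct scale efficiently, while one eigendecomposition already gives a valid enclosure of the correct order.

The results are asymptotic. We have not optimized the error exponents, and we make no claim about matrices of the small orders tested in [18]. Two questions remain open. The first is the exact limiting width when the radii are comparable to the entries of the centre. The second is whether an enclosure that is valid on every input can remove the factor $(\pi/2)^{1/3}$ in polynomial time throughout the overlapping regime. Evidence on the hardness of related certification problems [2] suggests that it may not.
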